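# Query Recommendation with Doubly Logarithmic Session Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the framework of Anagnostopoulos, Becchetti, Castillo and Gionis [WSDM 2010], a session is a walk on the query-flow graph, and recommendations depend on the current query alone. The graph determines the two utilities of that framework. It does not determine the *reach* of a topic, the probability that a session visits the topic at least once. We ask how much a recommender must remember in order to imitate a given session-aware one. It has to show every list at every query equally often in expectation, so that the query-flow graph is unchanged, and it should keep the reach of all topics at once.

Consider a graph with $n$ nodes, a recommender with mean session length at most $L$, and all sets of queries that it reaches with probability at least $\delta$. We prove that there is an imitation with $O(\log\log(nL/\delta))$ bits of memory and no step counter that loses only a $\mathrm{polylog}(nL/\delta)$ factor on each of these sets. Remembering one earlier query brings the factor down to $O(\log^2(2L/\delta))$. Conversely, there are instances where the imitation without memory loses $\Omega(L)$, and instances where every imitation with $b$ bits loses $\Omega\big(\sqrt{\log n/((b+1)\log\log n)}\big)$.

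**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval; G.3 [Probability and Statistics]: Markov Processes

## 1. INTRODUCTION

A search engine that suggests queries steers its users over many steps, and the best suggestion may depend on where a user has been. A user at "`etna`" who came from "`sicily`" can be led on to "`etna hiking trails`". One who has already seen the trails is better led back to "`sicily`". An engine that cannot tell the two users apart may show both suggestions with the right frequencies and still send people back and forth between the same pages.

Anagnostopoulos et al. [2] cast query recommendation as an optimization problem on the query-flow graph [3], with one list of suggestions attached to each query. They consider two utilities: the total weight collected along a session, and the weight of its last query. The expectation of either is linear in the expected transition counts, so remembering the session brings no advantage. They also raise the question of diversity. Utilities that reward diversity pay for a topic only once, and transition counts do not determine them.

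In this paper we ask how much memory has to be added to the query-flow graph to recover what the counts miss. We are given a recommender that may use the whole session. We call another recommender *faithful* to it if it shows each list at each query equally often in expectation. Let $n$ be the number of nodes and let $L$ bound the mean session length. Consider the topics reached with probability at least $\delta$, and put $J=4+\lceil\log_2(L/\delta)\rceil$. Our results are the following.

- First, a faithful recommender that remembers one earlier query can keep the reach of all these topics within a factor $5J^2$ (Theorem 5.3).
- Second, $O(J^2\log^2 n)$ memory *states* suffice for a factor $O(J^5\log^4 n)$ (Theorem 5.6). This is our main result. When $L$ and $1/\delta$ are polynomial in $n$, the memory has $O(\log\log n)$ bits, exponentially fewer than it takes to name a query.
- Last, a faithful recommender without memory can be forced to lose a factor $(L+1)/2$. One with $b$ bits can be forced to lose $\Omega\big(\sqrt{\log n/((b+1)\log\log n)}\big)$, even for constant $\delta$ (Section 6). So the second result must lose some power of $\log n$.

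The construction cuts sessions into blocks of all dyadic lengths and groups the blocks into families. The new recommender remembers only which family it is replaying. This preserves where the blocks of a family start and where they end, but it may pair starts with ends wrongly. We choose the families one after another, by a cut-matching argument, so that any such pairing helps.

**Assumptions.** The user's next move depends only on the current query and the list shown, as in [2]. The upper bounds need no further property of the click model. They are existence results about memory per session: we make no claim about running time, and the constants are far from practical. The lower bounds apply to faithful recommenders only.

**Applications.** A faithful recommender preserves both utilities of [2] exactly, along with any quota on expected impressions. Our construction does not look at the topics, so they may be chosen after the recommender is deployed. The upper bounds hold for any finite Markov decision process with an absorbing state.

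**Roadmap.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the two constructions, and Section 6 the lower bounds. Section 7 lists open questions. Proofs are in the appendix.

## 2. PREVIOUS WORK

**Query recommendations.** The query-flow graph is due to Boldi et al. [3], and we take the optimization model from [2]. Feild and Allan [9] study experimentally how earlier queries can improve suggestions. Chierichetti et al. [6] show that first-order chains describe web users imperfectly. We address a worst-case question, namely how many bits of context are needed.

**Memory in decision processes.** It is classical that the expected state–action counts of a policy can be matched by a randomized policy that ignores the past [1, 7]. Our Fact 5.1 applies this construction to pieces of sessions. Meeting several reachability requirements exactly can take exponentially many memory states [15].

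The closest work concerns monotone submodular rewards over a horizon $H$ [14, 17]. Wang et al. [17] give an $O(H)$-approximation. Rohwedder and Zenklusen [16] give an $O(\log H)$-approximate policy of quasi-polynomial size whose decisions depend on $O(\log H)$ earlier vertices. They also give an $O(H^\varepsilon)$-approximate policy that depends on $O(1/\varepsilon)$ earlier vertices. These policies know the current time.

Their results are algorithmic and cover all monotone submodular rewards, while ours concern coverage. For coverage, subject to the threshold $\delta$, we obtain a polylogarithmic factor from one remembered vertex, and even from doubly logarithmically many bits. A single policy serves all coverage rewards. Our dyadic blocks are related to the recursive splitting of walks in [4, 16], and we sum over them as in the Rademacher–Menshov inequality.

**Lifted Markov chains.** A faithful recommender with memory is a form of lifting of the query-flow graph. Diaconis, Holmes and Neal [8] show that a direction bit speeds up the walk on a path, and our Fact 6.1 is the same phenomenon. Chen, Lovász and Pak [5] build rapidly mixing lifts from multicommodity flows, with separate states for each routing path. Jung, Shah and Shin [11] reduce the size of such lifts using expanders. These papers concern mixing, and their walker can follow any prescribed path, whereas a recommender cannot dictate the user's response. The energy bound in our Lemma 5.2 is an instance of the comparison between a chain and its symmetrization [10, Lemma 2.5].

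**Cut-matching games.** Khandekar, Rao and Vazirani [13] build an expander from polylogarithmically many single-commodity flows, choosing each cut by a random projection. An entropy potential for this game appears in [12]. We borrow both ideas. The link to our problem is that a single-commodity flow can be followed with one memory state. Our target need not be an expander, and its edges have random endpoints that cannot be selected in advance.

## 3. USER-BEHAVIOR MODEL

### 3.1 Sessions

The node set $V$ consists of $n-1\ge1$ queries and a terminal node $t$. The first query $q_0$ has law $\pi_0$. At query $q$ the engine shows a list $Q$ of at most $k$ queries, possibly empty. The user then moves according to the probability vector
$$P^Q_{q,\cdot}=\mathbf P_{q,\cdot}+\rho_{q,\cdot}(Q),$$
where $\mathbf P$ is the reformulation matrix and $\rho$ is the perturbation of [2].

A *step* is a pair $(q_i,Q_i)$ with $q_i\ne t$. We write $T$ for the number of steps and set $q_i=t$ for $i\ge T$.

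### 3.2 Recommenders

A *session-aware* recommender draws $Q_i$ from a law that may depend on the whole history $(q_0,Q_0,\dots,q_i)$.

A recommender *with $M$ states* keeps a value $c\in\{0,\dots,M-1\}$, initially $0$. At query $q$ it draws a pair $(Q,c')$ from a law that depends only on $(q,c)$. It then shows $Q$ and stores $c'$. It has no other access to the past or to the time. It has $b$ *bits* if $M\le2^b$.

## 4. PROBLEM STATEMENT

### 4.1 Problem input

We are given a session-aware recommender $Y$ with $\mathbf E_Y[T]\le L$, and a threshold $\delta\in(0,1]$. The *counts* of $Y$ are
$$x(q,Q)=\mathbf E_Y\big[\#\{i<T:(q_i,Q_i)=(q,Q)\}\big].$$
For any vector $y$ indexed by steps, we write $y(q)=\sum_Qy(q,Q)$ and $y(t)=0$.

A recommender is *faithful* to $Y$ if it has the same counts. It then has the same expected number of transitions along every edge. It also has the same expected total weight $\sum x(q,Q)w(q)$ and the same expected last weight $\sum x(q,Q)P^Q_{q,t}w(q)$.

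### 4.2 Objective functions

A *topic* is any set $A$ of queries. Its *reach* $h_Y(A)$ is the probability that a session under $Y$ visits $A$. We say that $X$ has *loss at most $\Lambda$* if
$$h_X(A)\ge h_Y(A)/\Lambda\qquad\text{for every topic $A$ with }h_Y(A)\ge\delta .$$
We seek a faithful $X$ with few states and small loss. If $\delta$ is the smallest positive reach of a single query, the guarantee covers every topic.

A *coverage utility* assigns weights $w_A\ge0$ to topics, and pays $w_A$ once if the session visits $A$. For nonnegative query weights, examples include the total weight of the distinct queries visited and the weight of the best query visited.

## 5. ALGORITHMS

### 5.1 Blocks and flights

Let $J=4+\lceil\log_2(L/\delta)\rceil$ and $H=2^{J-1}$, so that $H\ge8L/\delta$. A *dyadic interval* is an interval $[i,i+\ell)\subseteq[0,H)$ in which $\ell$ is a power of two that divides $i$.

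A *block* is a dyadic interval $[i,i+\ell)$ together with a history $(q_0,Q_0,\dots,q_i)$, $q_i\neq t$, that has positive probability under $Y$. The block *occurs* if the session begins with that history. Its steps are then the session's steps in the interval. Its *start* is $q_i$ and its *end* is the random node $q_{i+\ell}$, possibly $t$.

The *mass* of a family $\mathcal B$ of blocks is the expected number of its blocks that occur. Summing over the occurring blocks of $\mathcal B$ and taking expectations under $Y$, we define:

- $f_{\mathcal B}(q,Q)$, the number of first steps equal to $(q,Q)$;
- $g_{\mathcal B}(q,Q)$, the number of later steps equal to $(q,Q)$;
- $e_{\mathcal B}(q,q')$, the number of blocks with start $q$ and end $q'$.

Let $a_{\mathcal B}$ and $z_{\mathcal B}$ be the row and column sums of $e_{\mathcal B}$, and let $s_{\mathcal B}(q)=z_{\mathcal B}(q)+g_{\mathcal B}(q)$. A step lies in at most $J$ occurring blocks. Hence all blocks together have mass at most $JL$, and pairwise disjoint families satisfy
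$$\sum_{\mathcal B}(f_{\mathcal B}+g_{\mathcal B})\le Jx. \tag{1}$$

A *flight* of $\mathcal B$ replays the family without memory. It begins with a step in the support of $f_{\mathcal B}$. Whenever the user arrives at a node $q$, the flight *lands* with probability $z_{\mathcal B}(q)/s_{\mathcal B}(q)$, and it continues with list $Q$ with probability $g_{\mathcal B}(q,Q)/s_{\mathcal B}(q)$. Put
$$r_{\mathcal B}(q,q')=\sum_Qf_{\mathcal B}(q,Q)\Pr[\text{a flight beginning with $(q,Q)$ lands at }q'].$$

**FACT 5.1.** *If flights begin with step $(q,Q)$ an expected $f_{\mathcal B}(q,Q)$ times, then their expected step counts are $f_{\mathcal B}+g_{\mathcal B}$. The matrix $r_{\mathcal B}$ has the same row and column sums as $e_{\mathcal B}$.*

Several families can be combined, at the price of one state each. For a nonnegative matrix $r$ and a function $v:V\to\mathbb R$, define the *energy*
$$\mathcal E(r,v)=\sum_{q,q'}r(q,q')\,(v(q)-v(q'))^2 .$$

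**LEMMA 5.2.** *Let $\mathcal B_1,\dots,\mathcal B_M$ be families, and let $\lambda>0$ satisfy $\lambda\sum_j(f_{\mathcal B_j}+g_{\mathcal B_j})\le x/2$. There is a faithful recommender $X$ with $M+1$ states such that, for every topic $A$, some function $u$ with $u=1$ on $A$ and $u(t)=0$ satisfies*
$$h_X(A)\ge\frac\lambda2\sum_{j}\mathcal E(r_{\mathcal B_j},u).$$

### 5.2 Remembering one query

If all blocks of a family have the same start, Fact 5.1 forces $r_{\mathcal B}=e_{\mathcal B}$. Moreover, a session of length at most $H$ gets from its first visit to $A$ to the node $t$ through at most $J$ blocks. Along these blocks $u$ must drop from $1$ to $0$, which bounds the energy from below.

**THEOREM 5.3.** *For every session-aware recommender with mean session length at most $L$ and every $\delta\in(0,1]$, there is a faithful recommender with $n$ states and loss at most $5J^2$.*

### 5.3 Remembering a few bits

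With few families, each contains many starts, and $r_{\mathcal B}$ may be very different from $e_{\mathcal B}$. To record what the families chosen so far have achieved, we keep a probability distribution $p_q$ on $V$ for each node $q$. Set
$$d(q,q')=\big\|\sqrt{p_q}-\sqrt{p_{q'}}\big\|_2 .$$
Call the pair $(q,q')$ *near* if $d(q,q')\le1$, and *far* otherwise. Let $\kappa=2\ln(150n^2)$.

**LEMMA 5.4.** *Let $\varphi$ be the total weight that $e_{\mathcal B}$ gives to far pairs. Then $\mathcal B$ can be split by start into families $\mathcal B^+$ and $\mathcal B^-$ such that $r=r_{\mathcal B^+}+r_{\mathcal B^-}$ satisfies*
$$\sum_{q,q'}r(q,q')\,d(q,q')^2\ge\frac{\varphi}{100\kappa}.$$

The algorithm in Figure 1 applies this split repeatedly and averages the distributions along $r$.

```
Algorithm Compress
Require: recommender Y, bound L, threshold δ
 1: B = all blocks;  F = empty list
 2: repeat 2J times, or until B is empty              (a phase)
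 3:    μ = a_B + z_B;  p_q = point mass at q, for every node q
 4:    while far pairs carry more than a 1/(4J) fraction of e_B
       do                                             (a round)
 5:       split B into B+, B- by Lemma 5.4;  append both to F
 6:       r = r_{B+} + r_{B-}
 7:       for all q with μ(q) > 0, simultaneously:
             p_q = p_q/2 + Σ_q' (r(q,q') + r(q',q)) p_q' / (2μ(q))
 8:    remove from B each block whose end, given that the block
       occurs, is far from its start with probability ≤ 1/(2J)
 9: return the recommender of Lemma 5.2 for the families in F
```

**Figure 1: Choosing the families.**

Let $R=\lceil1600\,J\kappa\ln n\rceil=O(J\log^2n)$. Line 9 uses $\lambda=1/(4J^2R)$.

**LEMMA 5.5.** *A phase has at most $R$ rounds and removes at least half of the mass of $\mathcal B$. Let $\mathcal B$ be the family at the beginning of the phase, and let nearness refer to the end of the phase. Then every $v:V\to\mathbb R$ satisfies*
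$$\sum_{(q,q')\text{ near}}e_{\mathcal B}(q,q')\,(v(q)-v(q'))^2\le8R\sum_{\mathcal B'}\mathcal E(r_{\mathcal B'},v),$$
*where $\mathcal B'$ ranges over the families appended in the phase.*

**THEOREM 5.6.** *For every session-aware recommender with mean session length at most $L$ and every $\delta\in(0,1]$, Algorithm* `Compress` *returns a faithful recommender with at most*
$$4JR+1=O(J^2\log^2n)$$
*states and loss at most*
$$256\,J^3R^2=O(J^5\log^4n).$$

The recommender is also compact on the server. It is specified by the vectors $f$, $g$ and $z$ of its families. These take $O(J^2\log^2n)$ numbers for each pair $(q,Q)$ that $Y$ uses.

**The case of a coverage utility.** Let $U$ be a coverage utility of total weight $W=\sum_Aw_A$, and let $X$ have loss at most $\Lambda$. Topics with reach below $\delta$ contribute at most $\delta W$ to $\mathbf E_Y[U]$, so
$$\mathbf E_X[U]\ge\big(\mathbf E_Y[U]-\delta W\big)/\Lambda .$$
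For example, let $U$ count distinct queries. Then $U\ge1$ and $W<n$, so we may take $\delta=1/(2n)$. Thus $O(\log\log(nL))$ bits retain a $1/\mathrm{polylog}(nL)$ fraction of the expected number of distinct queries.

## 6. LOWER BOUNDS

Both instances below have $k=1$ and $\mathbf P_{q,t}=1$ for every query. Recommendations only take probability away from termination, as assumed in [2].

**No memory.** We first check that some memory is needed.

**FACT 6.1.** *For every integer $\ell\ge1$ there are an instance with $\ell+1$ queries, a recommender $Y$ whose sessions have length $L=2\ell+1$, and a topic $A$ with $h_Y(A)=1$, such that every faithful recommender with one state reaches $A$ with probability $2/(L+1)$.*

**Bounded memory.** One bit repairs that example, by recording a direction of travel. In high dimension a direction takes many bits to record.

**THEOREM 6.2.** *Let $L\ge2$ be an integer and let $D\ge1$ be a perfect square. There are an instance with $(4L\sqrt D)^D$ queries and a recommender $Y$ with mean session length $L$ such that, for every faithful recommender $X$ with $b$ bits, some topic $A$ has*
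$$h_Y(A)\ge\frac1{128}\qquad\text{and}\qquad h_X(A)\le\frac2{\sqrt L}+\sqrt{\frac bD}.$$

Take $L=D$ and $\delta=1/128$. Then $D=\Theta(\log n/\log\log n)$, and the loss is
$$\Omega\left(\sqrt{\frac{\log n}{(b+1)\log\log n}}\right).$$
With the memory of Theorem 5.6, this is $\Omega(\sqrt{\log n}/\log\log n)$. On the same instances, Theorem 5.3 has loss $O((\log\log n)^2)$ with $\lceil\log_2n\rceil$ bits. Any faithful recommender with that loss needs $\Omega(\log n/(\log\log n)^5)$ bits.

## 7. CONCLUSIONS

A walk on the query-flow graph can reach a topic far less often than the sessions from which the graph was built. We have shown that $O(\log\log(nL/\delta))$ bits of session state reduce this gap to a polylogarithmic factor, for all topics of reach at least $\delta$, without changing the graph. For faithful recommenders with so little memory, a loss of some power of $\log n$ is unavoidable.

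Several questions remain open. We have not shown that a polylogarithmic loss requires a growing number of bits, and a constant number might suffice. The exponents in Theorems 5.6 and 6.2 do not match. We also do not know whether the dependence on $\delta$ can be removed, or whether Theorem 5.6 extends to all monotone submodular utilities.

## 8. REFERENCES

[1] Altman, E. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

[2] Anagnostopoulos, A., Becchetti, L., Castillo, C., and Gionis, A. An optimization framework for query recommendation. In *WSDM* (2010).

[3] Boldi, P., Bonchi, F., Castillo, C., Donato, D., Gionis, A., and Vigna, S. The query-flow graph: model and applications. In *CIKM* (2008).

[4] Chekuri, C., and Pál, M. A recursive greedy algorithm for walks in directed graphs. In *FOCS* (2005).

[5] Chen, F., Lovász, L., and Pak, I. Lifting Markov chains to speed up mixing. In *STOC* (1999).

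[6] Chierichetti, F., Kumar, R., Raghavan, P., and Sarlós, T. Are web users really Markovian? In *WWW* (2012).

[7] Derman, C., and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist. 37* (1966).

[8] Diaconis, P., Holmes, S., and Neal, R. M. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab. 10* (2000).

[9] Feild, H., and Allan, J. Task-aware query recommendation. In *SIGIR* (2013).

[10] Gaudillière, A., and Landim, C. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. arXiv:1111.2445.

[11] Jung, K., Shah, D., and Shin, J. Distributed averaging via lifted Markov chains. *IEEE Trans. Inf. Theory 56* (2010).

[12] Khandekar, R., Khot, S., Orecchia, L., and Vishnoi, N. On a cut-matching game for the sparsest cut problem. Tech. report, UC Berkeley, 2007.

[13] Khandekar, R., Rao, S., and Vazirani, U. Graph partitioning using single commodity flows. *J. ACM 56* (2009).

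[14] Prajapat, M., Mutný, M., Zeilinger, M. N., and Krause, A. Submodular reinforcement learning. In *ICLR* (2024).

[15] Randour, M., Raskin, J.-F., and Sankur, O. Percentile queries in multi-dimensional Markov decision processes. arXiv:1410.4801.

[16] Rohwedder, L., and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

[17] Wang, R., Zhang, H., Chaplot, D. S., Garagić, D., and Salakhutdinov, R. Planning with submodular objective functions. arXiv:2010.11863.

## APPENDIX

## A. FLIGHTS

**Proof of Fact 5.1.** We drop the subscript $\mathcal B$. Whether a step belongs to a given occurring block is decided before the user responds to that step. Each step of a block leads either to the next step of the block or to its end. Hence, for every node $q'$,
$$\sum_{q,Q}(f+g)(q,Q)\,P^Q_{q,q'}=g(q')+z(q')=s(q'). \tag{2}$$
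In particular, a flight only arrives at nodes with $s>0$, and it always lands on arriving at $t$.

The steps of a flight form a Markov chain on the support of $f+g$, with substochastic matrix
$$K\big((q,Q),(q',Q')\big)=P^Q_{q,q'}\,g(q',Q')/s(q'),$$
where $0/0=0$. From any step in the support, a landing has positive probability: follow the remainder of a block that contains the step. So $I-K$ is invertible, and the expected step counts are the unique solution of $y=f+yK$.

By (2) we have $(f+g)K=g$, so this solution is $f+g$. The expected number of landings at $q'$ is then $s(q')\cdot z(q')/s(q')=z(q')$, which gives the column sums. Every flight lands almost surely, so row $q$ of $r$ sums to $f(q)=a(q)$. ∎

**Proof of Lemma 5.2.** Write $f_j,g_j,s_j,z_j,r_j$ for the quantities of $\mathcal B_j$, and put
$$f_0=x-\lambda\sum_{j\ge1}(f_j+g_j)\ge x/2,\qquad \alpha(q)=f_0(q)+\lambda\sum_{j\ge1}f_j(q).$$
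Thus $\alpha(q)=x(q)-\lambda\sum_jg_j(q)$, and $\alpha(q)>0$ exactly when $x(q)>0$.

*The recommender.* We say that $X$ is *free* at the first query and wherever a flight lands. When free at $q$, it does one of the following.

- With probability $f_0(q,Q)/\alpha(q)$, it shows $Q$ and stores $0$. It is then free at the next node.
- With probability $\lambda f_j(q,Q)/\alpha(q)$, it shows $Q$ and stores $j$. This begins a flight of $\mathcal B_j$.

With stored value $j\ge1$, it follows the flight rule of $\mathcal B_j$. If the flight lands at a query, it makes the free choice there at once. This uses $M+1$ states.

*Faithfulness.* The successive free positions form a Markov chain on $\{q:x(q)>0\}\cup\{t\}$. Its transition probabilities are $N(q,q')/\alpha(q)$, where
$$N(q,q')=\sum_Qf_0(q,Q)P^Q_{q,q'}+\lambda\sum_{j\ge1}r_j(q,q').$$
For a query $q'$, the counts of $Y$ satisfy $\sum_{q,Q}x(q,Q)P^Q_{q,q'}=x(q')-\pi_0(q')$. With (2) and Fact 5.1, this gives
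$$\sum_qN(q,q')=x(q')-\pi_0(q')-\lambda\sum_js_j(q')+\lambda\sum_jz_j(q')=\alpha(q')-\pi_0(q'). \tag{3}$$

Since $f_0\ge x/2$, the free chain can reach $t$ from each of its states by following the remainder of a session of $Y$. Its expected visit counts are therefore the unique solution of its balance equations, and by (3) they equal $\alpha$. Flights of $\mathcal B_j$ thus begin with expected counts $\lambda f_j$. By Fact 5.1, the counts of $X$ are $f_0+\lambda\sum_j(f_j+g_j)=x$.

*Reach.* Let $u(q)$ be the probability that the free chain started at $q$ visits $A$. At queries with $x(q)=0$, let $u$ be the indicator of $A$. Then $u=1$ on $A$, $u(t)=0$, and $h_X(A)\ge\sum_q\pi_0(q)u(q)$.

By (3), every function $\psi$ with $\psi(t)=0$ satisfies
$$\sum_{q,q'}N(q,q')\,(\psi(q)-\psi(q'))=\sum_q\pi_0(q)\psi(q). \tag{4}$$
Take $\psi=u$. The terms of a row $q\notin A$ sum to zero, by the first-step equation for $u$. A row $q\in A$ has $u(q)=1$. So multiplying each row $q$ by $u(q)$ does not change the sum, and
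$$\sum_q\pi_0(q)u(q)=\sum_{q,q'}N(q,q')\,u(q)\,(u(q)-u(q'))=\frac12\mathcal E(N,u)+\frac12\sum_q\pi_0(q)u(q)^2 .$$
The last equality uses (4) with $\psi=u^2$. Since $N\ge\lambda\sum_jr_j$, the lemma follows. ∎

## B. REMEMBERING ONE QUERY

Fix a topic $A$ with $h:=h_Y(A)\ge\delta$. For a session of $Y$, let $\sigma$ be the first index with $q_\sigma\in A$, or $\infty$ if there is none.

If $\sigma<H$, split $[\sigma,H)$ into dyadic intervals of increasing length, one for each nonzero binary digit of $H-\sigma$. There are at most $J$ of them. The occurring blocks with these intervals form the *route* of the session. If $\sigma\ge H$, the route is empty. We use three properties.

**(a)** Whether an occurring block belongs to the route is determined by the block's history. Indeed, a route block begins at time $\sigma$ or later, so its history reveals $\sigma$.

**(b)** Suppose that the session visits $A$ and $T\le H$. Let $u=1$ on $A$ and $u(t)=0$. The differences $u(\text{start})-u(\text{end})$ along the route add up to $u(q_\sigma)-u(t)=1$. By the Cauchy–Schwarz inequality,
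$$1\le J\sum_{\text{route}}\big(u(\text{start})-u(\text{end})\big)^2 .$$

**(c)** By Markov's inequality, $\Pr_Y[T>H]\le L/H\le\delta/8$.

**Proof of Theorem 5.3.** Partition all blocks by their start into families $\mathcal B_1,\dots,\mathcal B_{n-1}$. Each $e_{\mathcal B_j}$ has at most one nonzero row, so $r_{\mathcal B_j}=e_{\mathcal B_j}$ by Fact 5.1. By (1), Lemma 5.2 applies with $\lambda=1/(2J)$ and gives a faithful $X$ with $n$ states.

Let $u$ be the function that the lemma provides for $A$. Taking expectations in (b) and using (c), we get
$$\frac78h\le J\sum_j\mathcal E(e_{\mathcal B_j},u)\le4J^2h_X(A).$$
Hence $h\le5J^2h_X(A)$. ∎

## C. REMEMBERING A FEW BITS

**Proof of Lemma 5.4.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^V$, and put $G(q)=\langle\xi,\sqrt{p_q}\rangle$. Each $G(q)$ is standard normal, and $G(q)-G(q')$ has variance $d(q,q')^2$. Let $\mathcal G$ be the event that
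$$(G(q)-G(q'))^2\le\kappa\,d(q,q')^2\qquad\text{for all }q,q'.$$
By a union bound, $\mathcal G$ fails with probability at most $\binom n2\cdot2e^{-\kappa/2}\le1/150$.

Call $(q,q')$ *separated* if $G(q)\ge0$ and $G(q')\le-1$. For a far pair, the correlation $\theta=1-d(q,q')^2/2$ lies in $[0,1/2)$. Write
$$G(q)=\theta G(q')+\sqrt{1-\theta^2}\,\zeta,$$
where $\zeta$ is standard normal and independent of $G(q')$. The pair is separated whenever $-\sqrt3\le G(q')\le-1$ and $\zeta\ge1$. This has probability greater than $0.116\cdot0.158>1/60$.

So for each far pair, with probability at least $1/60-1/150=1/100$, the pair is separated and $\mathcal G$ holds. By averaging, there is an outcome in $\mathcal G$ for which separated pairs have $e_{\mathcal B}$-weight at least $\varphi/100$. Fix such an outcome. Let $\mathcal B^+$ consist of the blocks whose start has $G\ge0$, and let $\mathcal B^-$ be the rest.

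By Fact 5.1, $r_{\mathcal B^+}$ has the same row and column sums as $e_{\mathcal B^+}$. All of its weight therefore lies in rows with $G\ge0$, and at least $\varphi/100$ of it lies in columns with $G\le-1$. Because $\mathcal G$ holds, each such entry has $d^2\ge1/\kappa$. ∎

**Proof of Lemma 5.5.** Let $m$ be the mass of $\mathcal B$. In every round, $r$ has row sums $a_{\mathcal B}$ and column sums $z_{\mathcal B}$. Hence
$$S(q,q')=\frac{r(q,q')+r(q',q)}{\mu(q)}$$
is a stochastic matrix on the support of $\mu$, and it preserves $\mu$.

*Number of rounds.* Let $\mathrm{Ent}$ denote entropy in nats, and put $\Phi=\sum_q\mu(q)\,\mathrm{Ent}(p_q)$. Initially $\Phi=0$, and always $\Phi\le2m\ln n$.

For distributions $p,p'$ with midpoint $\bar p$, the inequality $\ln y\ge2(1-y^{-1/2})$ gives $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|_2^2$, and likewise for $p'$. Therefore
$$2\,\mathrm{Ent}(\bar p)-\mathrm{Ent}(p)-\mathrm{Ent}(p')=\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)\ge\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2 .$$

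Line 7 replaces $p_q$ by $\sum_{q'}S(q,q')\,(p_q+p_{q'})/2$. By concavity of entropy, $\Phi$ increases by at least
$$\sum_{q,q'}r(q,q')\Big[2\,\mathrm{Ent}\Big(\frac{p_q+p_{q'}}2\Big)-\mathrm{Ent}(p_q)-\mathrm{Ent}(p_{q'})\Big]\ge\frac12\sum_{q,q'}r(q,q')\,d(q,q')^2 .$$
A round is played only if $\varphi>m/(4J)$. By Lemma 5.4 it then raises $\Phi$ by at least $m/(800J\kappa)$. So there are at most $1600J\kappa\ln n\le R$ rounds.

*Mass.* When the loop ends, far pairs have weight at most $m/(4J)$. Each block that stays in $\mathcal B$ has a far end with conditional probability greater than $1/(2J)$. These blocks therefore have mass at most $m/2$.

*Energy.* For the final distributions, put
$$\Gamma(q)=\sum_{y\in V}p_q(y)\,(v(q)-v(y))^2 .$$
A near pair has $\sum_y\sqrt{p_q(y)p_{q'}(y)}\ge1/2$. By the triangle and Cauchy–Schwarz inequalities,
$$\tfrac12|v(q)-v(q')|\le\sum_y\sqrt{p_q(y)p_{q'}(y)}\,\big(|v(q)-v(y)|+|v(q')-v(y)|\big)\le\sqrt{\Gamma(q)}+\sqrt{\Gamma(q')} .$$
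So $(v(q)-v(q'))^2\le8(\Gamma(q)+\Gamma(q'))$. The left side of the claimed inequality is thus at most $8\sum_q\mu(q)\Gamma(q)$.

Suppose the phase had $R'\le R$ rounds, with matrices $r_i$ and $S_i$ in round $i$, and let $K_i=(I+S_i)/2$. For $\mu(q)>0$, the distribution $p_q$ is row $q$ of $K_{R'}\cdots K_1$. Consider a walk started from the measure $\mu$ that applies $K_{R'},\dots,K_1$ in turn. It is distributed as $\mu$ at all times. Applying Cauchy–Schwarz to its $R'$ increments gives
$$\sum_q\mu(q)\Gamma(q)\le R'\sum_{i}\sum_{q,q'}\mu(q)K_i(q,q')\,(v(q)-v(q'))^2=R'\sum_i\mathcal E(r_i,v).$$
Each $r_i$ is the sum of the matrices of the two families appended in round $i$, and the claim follows. ∎

**Proof of Theorem 5.6.** There are at most $2JR$ rounds in all, and each appends two disjoint families. So there are at most $4JR$ families, and by (1) they satisfy $\sum(f+g)\le2J^2Rx$. Lemma 5.2 applies with $\lambda=1/(4J^2R)$ and gives a faithful $X$ with at most $4JR+1$ states.

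Fix a topic $A$ with $h=h_Y(A)\ge\delta$, and let $u$ be the function that the lemma provides. Say that an occurring block *fails* if it was removed in some phase and its end is far from its start at the end of that phase. Call a session of $Y$ *good* if the following four conditions hold:

1. it visits $A$;
2. $T\le H$;
3. every occurring block was removed in some phase;
4. no block of its route fails.

Condition 2 is violated with probability at most $\delta/8$, by (c). By Lemma 5.5, the blocks that are never removed have mass at most $JL/4^J\le\delta/8$. So condition 3 is violated with probability at most $\delta/8$.

By (a), membership in the route is decided by a block's history. Given that history, the block fails with probability at most $1/(2J)$. The expected number of route blocks is at most $Jh$. Hence condition 4 is violated with probability at most $h/2$.

A session is therefore good with probability at least $h-\delta/4-h/2\ge h/4$.

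In a good session, (b) applies, and every route block has near endpoints in the phase that removed it. Let $\mathcal B$ denote the family at the beginning of a phase. Taking expectations, and then using Lemmas 5.5 and 5.2, we get
$$\frac h4\le J\sum_{\text{phases}}\ \sum_{(q,q')\text{ near}}e_{\mathcal B}(q,q')\,(u(q)-u(q'))^2\le8JR\sum_{\mathcal B'\in F}\mathcal E(r_{\mathcal B'},u)\le\frac{16JR}{\lambda}\,h_X(A).$$
Thus $h\le256J^3R^2\,h_X(A)$. ∎

## D. LOWER BOUNDS

**Proof of Fact 6.1.** The queries $0,\dots,\ell$ form a path, and sessions start at $\ell$. A recommended neighbor is always clicked, and otherwise the session ends. The recommender $Y$ leads the user down to $0$ and back to $\ell$, and then shows the empty list. Let $A=\{0\}$.

A faithful recommender with one state must show $Q$ at $q$ with probability $x(q,Q)/x(q)$. Until it hits $0$, its session is therefore a simple random walk started at $\ell$, with $t$ in the role of $\ell+1$. This walk hits $0$ with probability $1/(\ell+1)=2/(L+1)$. ∎

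**Proof of Theorem 6.2.** Let $w=4\sqrt D$ and $m=wL$. The queries are the points of $\mathbb Z_m^D$, and $\pi_0$ is uniform. For $s\in\{\pm1\}^D$, a recommendation of $q+s$ at $q$ is clicked with probability $1-1/L$. No other recommendation is clicked, and a user who does not click leaves.

The recommender $Y$ draws $s$ uniformly at the start, and always recommends the current query plus $s$. Its session length is geometric with mean $L$, independently of $q_0$ and $s$. Its counts are uniform over the pairs $(q,s)$.

For $\eta\in\{\pm1\}^D$ and an arc $I\subseteq\mathbb Z_m$ of $w$ consecutive residues, define the topic
$$A_{\eta,I}=\{q:\langle\eta,q\rangle\bmod m\in I\}.$$

*Reach under $Y$.* Fix $\eta$ and $I$, and put $Z=\langle\eta,s\rangle$. Then $\mathbf E Z^2=D$ and $\mathbf EZ^4\le3D^2$. By the Paley–Zygmund and Chebyshev inequalities,
$$\Pr\big[\,w/8\le|Z|\le w\,\big]\ge\frac3{16}-\frac1{16}=\frac18 .$$
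The session visits the topic exactly when $\langle\eta,q_0\rangle$ lies in $\bigcup_{i<T}(I-iZ)$. This residue is uniform and independent of $(Z,T)$. On the event above, the union is an arc with
$$\min\{m,\;w+(T-1)|Z|\}\ge\min(T,L)\,w/8$$
points. Also $\mathbf E\min(T,L)=L\big(1-(1-1/L)^L\big)\ge L/2$. Hence $h_Y(A_{\eta,I})\ge\frac18\cdot\frac1{16}=\frac1{128}$.

*Reach under $X$.* Let $X$ be faithful with $b$ bits. At step $i$ it holds a value $c_i$ and recommends $q_i+s_i$ for some $s_i\in\{\pm1\}^D$. Let $\beta(q,c)\in\mathbb R^D$ be the mean of the direction that it draws at $(q,c)$, and put $\beta_i=\beta(q_i,c_i)$.

Draw $(q,c,s)$ in proportion to its expected number of occurrences under $X$. These numbers add up to $L$. By faithfulness, $s$ is uniform given $q$, so
$$\mathrm{Ent}(s\mid q,c)\ge(D-b)\ln2 .$$
A sign with mean $y$ has entropy at most $\ln2-y^2/2$. By subadditivity,
$$\mathrm{Ent}(s\mid q,c)\le D\ln2-\tfrac12\mathbf E\|\beta(q,c)\|_2^2 .$$
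Hence $\mathbf E\|\beta(q,c)\|_2^2\le2b$, and so $\mathbf E\sum_{i<T}\|\beta_i\|_2\le L\sqrt{2b}$.

Now draw $\eta$ and $I$ uniformly, independently of each other and of the session. Put
$$\Delta=\max_{j\le T}\Big|\sum_{i<j}\langle\eta,s_i\rangle\Big| .$$
Split $s_i$ as $\beta_i+(s_i-\beta_i)$, and recall that $\mathbf E_\eta\langle\eta,y\rangle^2=\|y\|_2^2$ for every fixed vector $y$. The first parts contribute at most $L\sqrt{2b}$ to $\mathbf E\Delta$. The second parts form a martingale whose expected sum of squared increments is at most $LD$. By Doob's inequality, they contribute at most $2\sqrt{LD}$.

Given $\eta$ and the session, at most $w+2\Delta$ of the $m$ arcs $I$ are visited. Therefore
$$\mathbf E_{\eta,I}\,h_X(A_{\eta,I})\le\frac{w+2L\sqrt{2b}+4\sqrt{LD}}{wL}=\frac1L+\sqrt{\frac b{2D}}+\frac1{\sqrt L}\le\frac2{\sqrt L}+\sqrt{\frac bD}.$$
Some topic $A_{\eta,I}$ has reach at most this average. ∎
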